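\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algpseudocode,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\vol}{vol}
\newcommand{\eps}{\epsilon}
\newcommand{\phiin}{\phi_{\mathrm{in}}}
\newcommand{\phiout}{\phi_{\mathrm{out}}}

\title{A Short Proof of Partitioning into Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a weighted graph with normalized Laplacian eigenvalues
$\lambda_1\le\lambda_2\le\cdots$, and let $\rho(k)$ be the least $t$ such that $G$ has $k$
disjoint sets of conductance at most $t$. Oveis Gharan and Trevisan proved that if
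$\lambda_k>0$, then $G$ can be partitioned into $\ell<k$ sets of inside conductance
$\Omega(\rho(k)/k^2)$ and outside conductance $O(\ell\rho(\ell))$. We prove this theorem, and
the gap theorem behind it, in under a page and with better constants. The partition is a
minimum multiway cut between inclusion-minimal sets of small conductance.

We also give two supplements. A variant of the proof raises the inside conductance to
$\Omega(\rho(k)/k)$, which is optimal. A local search with a single rule proves the algorithmic
version of the theorem, and lowers its outside conductance from $O(k^6\sqrt{\lambda_{k-1}})$ to
$O(k^2\sqrt{\lambda_{k-1}})$.
\end{abstract}

\section{Introduction}
When similarities between data points are recorded as edge weights, clustering becomes a
question about cuts. A good cluster is easy to separate from the rest of the graph and hard to
cut in two. This paper concerns a theorem of Oveis Gharan and Trevisan \cite{OT14} that says when
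all of the vertices can be divided into such clusters.

Throughout, $G=(V,E)$ is an undirected graph on $n$ vertices, with weights $w(u,v)\ge0$ and
positive degrees $w(v):=\sum_u w(u,v)$. For disjoint $S,T\subseteq V$, let $w(S,T)$ be the
total weight of the edges between them. The {\em volume}, the {\em boundary} and (for
$S\ne\emptyset$) the {\em conductance} of $S$ are
\[
\vol(S):=\sum_{v\in S}w(v),\qquad \partial S:=w(S,V-S),\qquad
\phi(S):=\frac{\partial S}{\vol(S)}.
\]
We write $\phi(G)$ for the minimum of $\phi(S)$ over $0<\vol(S)\le\vol(V)/2$. A set $P$ has
{\em outside conductance} $\phi(P)$ and {\em inside conductance} $\phi(G[P])$, where $G[P]$ is the
induced subgraph.

\begin{definition}[\cite{OT14}]
A {\em $(\phiin,\phiout)$-clustering} is a family of disjoint nonempty sets, each with inside
conductance at least $\phiin$ and outside conductance at most $\phiout$.
\end{definition}

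The existence of good clusterings is governed by the numbers
\[
\rho(k):=\min_{\substack{A_1,\ldots,A_k\\ \text{disjoint, nonempty}}}\ \max_{i}\ \phi(A_i),
\qquad 0=\rho(1)\le\rho(2)\le\cdots\le\rho(n),
\]
and by the eigenvalues $0=\lambda_1\le\cdots\le\lambda_n\le2$ of the normalized Laplacian. The
conditions $\rho(k)>0$ and $\lambda_k>0$ are equivalent, as both say that $G$ has fewer than $k$
components. Here are the main theorem of \cite{OT14} and the gap theorem from which it is
derived.

\begin{theorem}[Oveis Gharan and Trevisan {\cite[Theorems 1.5 and 1.7]{OT14}}]
\label{thm:OT}\leavevmode
\begin{enumerate}[(a)]
\item If $\lambda_k>0$, then for some $\ell<k$ there is an $\ell$-partition of $V$ that is an
$(\Omega(\rho(k)/k^2),\,O(\ell\rho(\ell)))$-clustering, and hence an
$(\Omega(\lambda_k/k^2),\,O(\ell^3\sqrt{\lambda_\ell}))$-clustering.
\item If $\rho(k+1)>(1+\eps)\rho(k)$ with $0<\eps<1$, then some $k$ sets form an
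$(\eps\rho(k+1)/7,\,\rho(k))$-clustering, and some $k$-partition of $V$ is an
$(\eps\rho(k+1)/(14k),\,k\rho(k))$-clustering.
\end{enumerate}
\end{theorem}

The original proof uses an auxiliary notion of relative expansion, two iterative procedures and
five lemmas, two of them with case analyses. Our aim is to replace it with a direct argument.

\subsection{Related Works}
Kannan, Vempala and Vetta \cite{KVV04} judged a clustering by its inside conductance and the
total weight it cuts. Tanaka \cite{Tan11} obtained a version of Theorem~\ref{thm:OT}(b) by
repeatedly taking sparsest cuts, with gap and losses exponential in $k$. Vigolo \cite{Vig20} gave
a short proof of a consequence of part (a), also with an exponential loss. Sun, Zhang and Zhou
\cite{SZZ26} use fair cuts to construct the clusterings of part (b), up to constant factors, in
nearly linear time from $k$ given sets of small conductance. Their analysis retains the relative
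expansion of \cite{OT14}.

Statements about $\rho(k)$ are translated into statements about eigenvalues by the higher order
Cheeger inequality.

\begin{theorem}[Lee, Oveis Gharan and Trevisan \cite{LOT14}]
\label{thm:LOT}
For $1\le k\le n$ we have $\lambda_k/2\le\rho(k)\le O(k^2)\sqrt{\lambda_k}$.
\end{theorem}

Li \cite{Li26} recently improved the upper bound to $O(\sqrt{\lambda_k\log(k+1)})$.

Our first step rests on a known observation: if no subset of $B$ has smaller conductance than
$B$, then $\partial X\le\phi(B)\vol(X)+2w(X,B-X)$ for all $X\subseteq B$. Vigolo
\cite[Lemma 3.1]{Vig20} uses it for sparsest cuts. It is also Lau's lemma on {\em cores}
\cite[Lemma 7.18]{Lau26}, which we know through the account in \cite{Li26}. Sun, Zhang and Zhou
\cite[Lemma 3.3 and Claim 3.5]{SZZ26} derive from an approximate form of it what is essentially
part (i) of Theorem~\ref{thm:gap} below. In the same spirit, Krivelevich \cite{Kri18} finds
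expanders as minimal dense subgraphs.

\subsection{Our Contributions}
\paragraph{Partitioning into Expanders}
Our main contribution is a short proof of both parts of Theorem~\ref{thm:OT}. It gives part (a)
in the following form.

\begin{theorem}
\label{thm:main}
If $\lambda_k>0$, then for some $1\le\ell<k$ there is an $\ell$-partition of $V$ that is a
$(\rho(k)/(2k^2),\ \ell\rho(\ell))$-clustering, and hence a
$(\lambda_k/(4k^2),\ O(\ell^3\sqrt{\lambda_\ell}))$-clustering.
\end{theorem}

A variant of the proof replaces $k^2$ by $k$. This is best possible, and as far as we know it is
new.

\begin{theorem}[Sharp Theorem]
\label{thm:sharp}
If $\lambda_k>0$, then for some $1\le\ell<k$ there is an $\ell$-partition of $V$ that is a
$(\rho(k)/(72k),\ 4\ell\rho(\ell))$-clustering.
\end{theorem}

\paragraph{Algorithmic Results}
The algorithm of \cite[Theorem 1.6]{OT14} partitions $V$ into fewer than $k$ sets that form an
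$(\Omega(\lambda_k^2/k^4),\,O(k^6\sqrt{\lambda_{k-1}}))$-clustering. It has five update rules and
makes $O(kn|E|)$ updates on unweighted graphs. The same guarantee is reached in time
$\widetilde O(k^2|E|)$ in \cite{SZZ26}. Our algorithm is slower than the latter, but it has only
one rule and a better guarantee.

\begin{theorem}[Algorithmic Theorem]
\label{thm:alg}
If $\lambda_k>0$, a local search based on Spectral Partitioning finds a partition of $V$ into
fewer than $k$ sets that is a $(\lambda_k^2/(256k^4),\ 3k^2\sqrt{\lambda_{k-1}})$-clustering. On
unweighted graphs it makes at most $k|E|$ updates, and so takes polynomial time.
\end{theorem}

\paragraph{Main Technical Result}
It is convenient to measure the gap additively.

\begin{theorem}[Existential Theorem]
\label{thm:gap}
Let $1\le k<n$, and suppose that $\Delta:=\rho(k+1)-\rho(k)>0$. Then
\begin{enumerate}[(i)]
\item some $k$ sets form a $(\Delta/2,\ \rho(k))$-clustering;
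\item some $k$-partition of $V$ is a $(\Delta/(2k+2),\ k\rho(k))$-clustering.
\end{enumerate}
\end{theorem}

Under the hypothesis of Theorem~\ref{thm:OT}(b) we have
$\Delta>\frac{\eps}{1+\eps}\rho(k+1)\ge\frac\eps2\rho(k+1)$. So that statement follows, with $4$
and $8k$ in place of $7$ and $14k$. The main theorem follows by averaging.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $\rho(1)=0$, some $\ell<k$ has $\rho(\ell+1)-\rho(\ell)\ge\rho(k)/k>0$. Apply
Theorem~\ref{thm:gap}(ii) to this $\ell$, and note that $2\ell+2\le2k$. Theorem~\ref{thm:LOT}
gives the eigenvalue form.
\end{proof}

\subsection{Tightness of Sharp Theorem}
The star of cliques from \cite[Example 1.10]{OT14} shows that the order $\rho(k)/k$ cannot be
improved, even if outside conductance is ignored.

\begin{example}
Let $k\ge2$. Take disjoint cliques $C_1,\ldots,C_k$ with $m=k^2$ vertices each, and join a fixed
vertex $z\in C_1$ to one vertex of every other clique. A set that cuts through a clique has
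conductance at least $(m-1)/(km^2)\ge(k-1)/m^2$. If none of $k$ disjoint nonempty sets cuts
through a clique, then one of them is $C_1$, and $\phi(C_1)\ge(k-1)/m^2$. Hence
$\rho(k)\ge(k-1)/m^2$.

Now partition $V$ into fewer than $k$ parts of positive inside conductance. The parts are
connected, so each of the at most $k-2$ parts that avoid $z$ lies within one clique. The part $P$
containing $z$ therefore contains two whole cliques. One of these is attached to the rest of $P$
by a single edge, so $\phi(G[P])\le1/(m(m-1))\le2\rho(k)/(k-1)$.
\end{example}

\subsection{Notations}
A {\em split} of a set $P$ is a pair of disjoint, possibly empty, sets $S,T$ with union $P$. We
call them its {\em sides}. Counting edges gives
\begin{equation}
\label{eq:id}
\partial S+\partial T=\partial P+2w(S,T).
\end{equation}
Let $h(P)$ be the minimum of $w(S,T)/\min\{\vol(S),\vol(T)\}$ over the splits of $P$ with
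nonempty sides; an empty minimum is $\infty$. Volumes are always measured in $G$. They can only
be smaller in $G[P]$, so $\phi(G[P])\ge h(P)$. All of our lower bounds on inside conductance are
proved for $h$.

\subsection{Overview of the Proof}
We keep the two-stage plan of \cite{OT14}: find $k$ sets $B_i$ that are hard to cut, and then
distribute the other vertices among them. Lemma~\ref{lem:out} and the bound on outside
conductance also come from there, and we reprove them.

The saving comes from how a cut is oriented. The definition of $\rho(k+1)$ says that {\em some}
side of a cut of $B_i$ has large conductance, while \cite{OT14} works with the side of
{\em smaller volume}. Relative expansion is what carries information from one side to the other.
But to prove $h(P)\ge c$ it is enough that every split satisfies $w(S,T)\ge c\vol(S)$ for one of
its sides $S$, whether or not that side is the smaller. So we always work with the side of large
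conductance. If $B_i$ is inclusion-minimal, then \eqref{eq:id} bounds the entire boundary of that
side in terms of the cut. One chain of inequalities then handles all splits of the final part,
and no two volumes are ever compared.

\subsection{Background on Cheeger's Inequality}
This subsection is needed only for Section~\ref{sec:alg}. For nonempty $P\subseteq V$, define
\[
\mu(P):=\min\left\{
\frac{\sum_{\{u,v\}\subseteq P}w(u,v)(f(u)-f(v))^2}{\sum_{v\in P}w(v)f(v)^2}
\ :\ 0\ne f\in\mathbb R^P,\ \sum_{v\in P}w(v)f(v)=0\right\}.
\]
This is the second normalized Laplacian eigenvalue of $G[P]$ after loops are added to restore the
degrees of $G$. (The need for the loops in this context is pointed out in \cite{SZZ26}.) As is
customary, we treat eigenvalue computations as exact.

\begin{theorem}[Cheeger's inequality; see \cite{Chu97}]
\label{thm:cheeger}
If $|P|\ge2$, then $\mu(P)/2\le h(P)\le\sqrt{2\mu(P)}$. Spectral Partitioning finds in polynomial
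time a split of $P$ with nonempty sides and
$w(S,T)\le\sqrt{2\mu(P)}\,\min\{\vol(S),\vol(T)\}$.
\end{theorem}

We call this the {\em spectral split} of $P$. The next lemma is standard; compare
\cite[Lemma 6]{Tan11}.

\begin{lemma}
\label{lem:interlace}
Every partition of $V$ into $\ell<n$ nonempty sets $P_i$ has
$\min_i\mu(P_i)\le\lambda_{\ell+1}$.
\end{lemma}
\begin{proof}
The Rayleigh quotient of $G$ is at most $\lambda_{\ell+1}$ on a space of dimension $\ell+1$. This
space contains an $f\ne0$ with $\sum_{v\in P_i}w(v)f(v)=0$ for all $i$. Dropping the edges between
parts shows that the Rayleigh quotient of $f$ is at least $\min_i\mu(P_i)$.
\end{proof}

\section{Proof of Existential Theorem}
\label{sec:gap}
Write $\rho:=\rho(k)$ and $\sigma:=\rho(k+1)$, so that $\Delta=\sigma-\rho$. We make two choices.
\begin{itemize}
\item Take $k$ disjoint nonempty sets of conductance at most $\rho$, and shrink each to an
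inclusion-minimal nonempty set of conductance at most $\rho$. Call the results $B_1,\ldots,B_k$.
\item Among the partitions $P_1,\ldots,P_k$ of $V$ with $B_i\subseteq P_i$ for all $i$, take one
that minimizes $\sum_{i<j}w(P_i,P_j)$.
\end{itemize}
Fix $i$, and write $B:=B_i$ and $P:=P_i$. Each choice gives one lemma.

\begin{lemma}
\label{lem:in}
The sides of any split of $B$ can be named $X,Y$ so that
\[
\sigma\vol(X)\le\partial X\le\frac{2\sigma}{\Delta}\,w(X,Y).
\]
\end{lemma}
\begin{proof}
If a side is empty, call it $X$. Otherwise the two sides and the sets $B_j$, $j\ne i$, are $k+1$
disjoint nonempty sets, so one of them has conductance at least $\sigma$. It is not a $B_j$; call
it $X$. By minimality $\partial Y\ge\rho\vol(Y)$, while $\partial B\le\rho\vol(B)$. So by
\eqref{eq:id},
\[
2w(X,Y)=\partial X+\partial Y-\partial B\ \ge\ \partial X-\rho\vol(X)\ \ge\
\Big(1-\frac\rho\sigma\Big)\partial X=\frac\Delta\sigma\,\partial X.\qedhere
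\]
\end{proof}

\begin{lemma}
\label{lem:out}
Every $Z\subseteq P-B$ satisfies
\[
\sigma\vol(Z)\le\partial Z\le k\,w(Z,P-Z).
\]
\end{lemma}
\begin{proof}
Assume $Z\ne\emptyset$. One of the disjoint sets $Z,B_1,\ldots,B_k$ has conductance at least
$\sigma$, and it must be $Z$. Moving $Z$ to another part $P_j$ cannot decrease the weight between
parts, so $w(Z,P_j)\le w(Z,P-Z)$. Sum this over $j\ne i$ and add $w(Z,P-Z)$ to both sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Lemma~\ref{lem:in} gives $h(B)\ge\Delta/2$, which proves (i).

For (ii), apply \eqref{eq:id} and Lemma~\ref{lem:out} with $Z=P-B$:
\[
\partial P=\partial B+\partial Z-2w(Z,B)\le\partial B+(k-1)\,w(Z,B)\le k\,\partial B
\le k\rho\vol(P).
\]
Next take any split of $P$. Name its sides $S,T$ so that $X:=S\cap B$ and $Y:=T\cap B$ are as in
Lemma~\ref{lem:in}, and now let $Z:=S-B$. Then $S=X\cup Z$ and $P-Z=X\cup T$, so the two lemmas
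give
\begin{align*}
\sigma\vol(S)&\le\partial X+k\,w(Z,X)+k\,w(Z,T)\\
&\le(k+1)\big(\partial X+w(Z,T)\big)\\
&\le(k+1)\frac{2\sigma}{\Delta}\big(w(X,Y)+w(Z,T)\big)
\ \le\ (k+1)\frac{2\sigma}{\Delta}\,w(S,T).
\end{align*}
Here we used $w(Z,X)\le\partial X$ and $\Delta\le\sigma$. Hence $h(P)\ge\Delta/(2k+2)$.
\end{proof}

Theorem~\ref{thm:main} and both parts of Theorem~\ref{thm:OT} are now proved. The next two
sections contain the supplements.

\section{Proof of Sharp Theorem}
Theorem~\ref{thm:main} loses one factor of $k$ in each of the two lemmas above. Here the first
loss becomes a number $r_i$ that depends on the part, with $\sum_ir_i<k$. We then charge each
part a price per unit of volume, so that the second loss becomes $k/r_i$.

In this section $\sigma:=\rho(k)>0$. Let $r(S)$ be the largest number of disjoint nonempty subsets
of $S$ with conductance less than $\sigma$. Then $r(V)<k$, and $r(X)+r(Y)\le r(X\cup Y)$ for
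disjoint $X,Y$. Call a nonempty set $B$ {\em admissible} if
\[
\phi(B)<\theta(r(B)),\qquad\text{where }\ \theta(x):=\frac{x+1}{2x+1}\,\sigma .
\]
On $[0,\infty)$ the function $\theta$ is decreasing, with values in $(\sigma/2,\sigma]$. So every
nonempty set of conductance at most $\sigma/2$ is admissible, $V$ among them. Also, every
admissible $B$ has $\phi(B)<\sigma$, and hence $r(B)\ge1$. Again we make two choices.
\begin{itemize}
\item Take as many disjoint admissible sets as possible, and shrink each to an inclusion-minimal
admissible set. Call the results $B_1,\ldots,B_\ell$. Put $r_i:=r(B_i)$ and
$a_i:=\sigma r_i/(2k)$. Then $1\le\ell\le\sum_ir_i<k$ and $\sum_ia_i\le\sigma/2$.
\item Among the partitions $P_1,\ldots,P_\ell$ of $V$ with $B_i\subseteq P_i$ for all $i$, take
one that minimizes $\sum_{i<j}w(P_i,P_j)+\sum_ia_i\vol(P_i)$.
\end{itemize}
Fix $i$, and write $B:=B_i$ and $P:=P_i$.

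\begin{lemma}
\label{lem:in2}
The sides of any split of $B$ can be named $X,Y$ so that
$a_i\vol(X)\le\partial X\le18r_i\,w(X,Y)$.
\end{lemma}
\begin{proof}
If a side is empty, call it $X$. Otherwise name the sides so that $r(X)\le r_i/2$. Neither side is
admissible, so $\phi(X)\ge\theta(r_i/2)\ge a_i$ and $\phi(Y)\ge\theta(r_i)>\phi(B)$. By
\eqref{eq:id},
\[
2w(X,Y)\ge\partial X-\theta(r_i)\vol(X)
\ge\Big(1-\frac{\theta(r_i)}{\theta(r_i/2)}\Big)\partial X
=\frac{r_i\,\partial X}{(2r_i+1)(r_i+2)}\ge\frac{\partial X}{9r_i}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:out2}
Every $Z\subseteq P-B$ satisfies
\[
0\ \le\ \partial Z-\frac\sigma2\vol(Z)\ \le\ \ell\big(w(Z,P-Z)-a_i\vol(Z)\big).
\]
\end{lemma}
\begin{proof}
As $\ell$ is maximum, $Z$ is not admissible, which gives the first inequality. Moving $Z$ to $P_j$
cannot decrease the objective, so
\[
w(Z,P_j-Z)-a_j\vol(Z)\le w(Z,P-Z)-a_i\vol(Z).
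\]
This also holds for $j=i$. Sum over all $j$ and use $\sum_ja_j\le\sigma/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Given a split of $P$, name its sides $S,T$ so that $X:=S\cap B$ and $Y:=T\cap B$ are as in
Lemma~\ref{lem:in2}, and let $Z:=S-B$. Lemma~\ref{lem:out2} implies $a_i\vol(Z)\le w(Z,P-Z)$, so
\[
a_i\vol(S)\le\partial X+w(Z,X)+w(Z,T)\le2\,\partial X+w(Z,T)\le36r_i\,w(S,T).
\]
Thus $h(P)\ge a_i/(36r_i)=\sigma/(72k)$. Taking $Z=P-B$ instead, \eqref{eq:id} and
Lemma~\ref{lem:out2} give
\[
\partial P\le\partial B+(\ell-1)\,w(Z,B)+\frac\sigma2\vol(Z)
\le\ell\,\partial B+\frac\sigma2\vol(Z)\le\ell\sigma\vol(P).
\]
If $\rho(\ell)\ge\sigma/4$, this partition is the one we want. Suppose that $\rho(\ell)<\sigma/4$.
There are no $\ell+1$ disjoint admissible sets, so $\rho(\ell+1)>\sigma/2$. Then
Theorem~\ref{thm:gap}(ii) applies to $\ell$ with $\Delta>\sigma/4$, and gives an $\ell$-partition
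that is a $(\sigma/(8k),\,\ell\rho(\ell))$-clustering.
\end{proof}

\section{Proof of Algorithmic Theorem}
\label{sec:alg}
If $\lambda_{k-1}=0$, we return the $k-1$ components of $G$. Each component $P$ has $\phi(P)=0$ and
$h(P)\ge\mu(P)/2\ge\lambda_k/2$. So assume $\lambda_{k-1}>0$, and set
\[
\beta:=\frac{\lambda_k}{4k^2},\qquad
\alpha_0:=\min\big\{\beta,\ 3\sqrt{\lambda_{k-1}}\big\},\qquad
\alpha:=\frac1{\lceil1/\alpha_0\rceil}.
\]
Since $\alpha_0\le1$, we have $\alpha_0/2<\alpha\le\alpha_0$. Algorithm~\ref{alg:search} keeps a
partition of $V$ into $k$ parts, which may be empty, and decreases the potential
\[
\Phi:=\sum_{i<j}\Big(w(P_i,P_j)-\alpha\min\{\vol(P_i),\vol(P_j)\}\Big).
\]
This resembles the modularity objective \cite{NG04}, with a minimum of volumes in place of their
product. A {\em candidate} is either a nonempty part, or a side of the spectral split of a part
with at least two vertices.

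\begin{algorithm}[htb]
\begin{algorithmic}[1]
\State Let $P_1=V$ and $P_2=\cdots=P_k=\emptyset$.
\While{moving some candidate to another part decreases $\Phi$}
\State Make such a move.
\EndWhile
\State \textbf{return} the nonempty parts.
\end{algorithmic}
\caption{Local search with one rule}
\label{alg:search}
\end{algorithm}

\begin{claim}
The algorithm terminates. If $G$ is unweighted, it makes at most $k|E|$ moves.
\end{claim}
\begin{proof}
No partition is visited twice. The potential starts at $0$ and is always at least
$-\alpha k\vol(V)/2$. If $G$ is unweighted, then $\vol(V)\le2|E|$, and $\Phi$ is an integer
multiple of $\alpha$ because $1/\alpha$ is an integer.
\end{proof}

From now on $P_1,\ldots,P_k$ is the final partition, and $\ell$ is the number of nonempty parts.

\begin{claim}
\label{cl:outer}
Every nonempty part has $\phi(P_i)\le k^2\alpha\le\min\{\lambda_k/4,\ 3k^2\sqrt{\lambda_{k-1}}\}$.
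Moreover, $\ell<k$.
\end{claim}
\begin{proof}
Consider moving a candidate $S\subseteq P_i$ to $P_j$. Only the $k-1$ minima that involve $P_i$
can drop, each by at most $\vol(S)$. As $\Phi$ does not decrease,
$w(S,P_j)\le w(S,P_i-S)+k\alpha\vol(S)$. Summing over $j\ne i$ gives
\begin{equation}
\label{eq:stable}
\partial S\le k\,w(S,P_i-S)+k^2\alpha\vol(S).
\end{equation}
Taking $S=P_i$ bounds $\phi(P_i)$. Since $\rho(k)\ge\lambda_k/2>k^2\alpha$, some part is empty.
\end{proof}

\begin{claim}
Every nonempty part has $h(P_i)\ge\beta^2/16=\lambda_k^2/(256k^4)$.
\end{claim}
\begin{proof}
For a part with $|P_i|\ge2$, let $S,T$ be its spectral split, and let $s,t$ be the volumes of the
sides. By Theorem~\ref{thm:cheeger} it is enough to show that
$w(S,T)\ge\frac\beta2\min\{s,t\}$.

Moving $S$ to an empty part raises the weight between parts by $w(S,T)$. It raises the sum of the
minima by at least $\min\{s,t\}$, because $\min\{s,x\}+\min\{t,x\}\ge\min\{s+t,x\}$ for $x\ge0$.
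Therefore
\begin{equation}
\label{eq:split}
w(S,T)\ge\alpha\min\{s,t\}.
\end{equation}
If $\alpha_0=\beta$, we are done.

Otherwise $\alpha>\frac32\sqrt{\lambda_{k-1}}$. By \eqref{eq:split} and Theorem~\ref{thm:cheeger},
every nonempty part has $\mu\ge\alpha^2/2>\lambda_{k-1}$. Lemma~\ref{lem:interlace} gives
$\lambda_{\ell+1}>\lambda_{k-1}$, so $\ell=k-1$. Thus $S$, $T$ and the other nonempty parts are
$k$ disjoint sets, and one of them has conductance at least $\rho(k)\ge\lambda_k/2$. By
Claim~\ref{cl:outer} it is one of the two sides, say $S$. Now \eqref{eq:stable} and
$k^2\alpha\le\lambda_k/4$ give $w(S,T)\ge\lambda_ks/(4k)\ge\beta s$.
\end{proof}

The three claims prove Theorem~\ref{thm:alg}.

\section{Concluding Remarks}
We used the upper bound in Theorem~\ref{thm:LOT} only to restate Theorem~\ref{thm:main} in terms
of eigenvalues, and even this citation can be avoided. If $\rho(k)>0$, our combinatorial argument
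partitions $V$ into fewer than $k$ parts with $h\ge\rho(k)/(2k^2)$. By Lemma~\ref{lem:interlace}
and Theorem~\ref{thm:cheeger}, one of them has $h\le\sqrt{2\lambda_k}$. Hence
$\rho(k)\le2k^2\sqrt{2\lambda_k}$.

The proof of Theorem~\ref{thm:sharp} does not give an efficient algorithm, since it needs the
numbers $r(S)$. It would be interesting to know whether a local search as simple as
Algorithm~\ref{alg:search} can guarantee the corresponding inside conductance
$\Omega(\lambda_k^2/k^2)$.

\end{document}
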